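\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\title[A short proof of a discretization error bound]{A short proof of the
a priori bound for the spatial discretization error in Kalman filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\Ex}[1]{\mathbb{E}\!\left(#1\right)}
\newcommand{\Cov}[1]{\textup{Cov}\!\left[#1\right]}
\newcommand{\tr}{\textup{tr}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{abstract}
We give a short proof of Aalto's a priori bound for the distance between
the Kalman filter estimate and the optimal one-step reduced-order estimate
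for a discrete-time linear Gaussian system in a Hilbert space. The
assumptions are the original ones: the state is bounded in mean square in a
smoother space, the state covariance converges and is dominated by its
limit, and the converged Kalman filter is exponentially stable. One linear
covariance inequality replaces the sensitivity analysis of Riccati
equations. The resulting bound has no higher order term and no smallness
condition on the projection error, and its constant is no larger than the
original one.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the accuracy that is lost when a state estimator for an
infinite dimensional system may keep only a vector of a fixed finite
dimensional subspace from one time step to the next. The long time limit of
this loss was bounded by Aalto in \cite[Theorem~4.1]{Aalto}. Our aim is to
prove that theorem using little more than the least squares property of
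conditional expectation.

The system is
\begin{equation} \label{eq:system}
\begin{cases}
x_k=Ax_{k-1}+Bu_k, \\
y_k=Cx_k+w_k, \\
x_0\sim N(m,S_0),
\end{cases}
\end{equation}
with $A\in\sL(\sX)$, $B\in\sL(\sU,\sX)$, and $C\in\sL(\sX,\sY)$. Here $\sX$
is a separable Hilbert space, and $\sU$ and $\sY$ are finite dimensional.
The variables $x_0$, $u_k\sim N(0,U)$, and $w_k\sim N(0,R)$, $k\ge1$, are
all independent, and $U$ and $R$ are positive definite. Being the covariance
of a Gaussian variable in $\sX$, the operator $S_0$ is of trace class. The
scalars may be real or complex. In the complex case Gaussian variables are
taken to be proper, so that the usual conditioning formulas apply.

The full state estimate is $\hat x_k:=\Ex{x_k|y_1,\dots,y_k}$. We need one
standard fact about it (see \cite{Kalman}, and \cite[Section~3.10]{Bogachev}
for Gaussian conditioning in infinite dimensions): the covariance
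$P_k^{(F)}$ of $x_k-\hat x_k$ solves the \emph{Riccati difference equation}
\begin{equation} \label{eq:RDE}
\begin{cases}
\tilde P_k^{(F)}=AP_{k-1}^{(F)}A^*+BUB^*, \\
P_k^{(F)}=\tilde P_k^{(F)}-\tilde P_k^{(F)}C^*
\big(C\tilde P_k^{(F)}C^*+R\big)^{-1}C\tilde P_k^{(F)}
\end{cases}
\end{equation}
with $P_0^{(F)}=S_0$.

Section~\ref{sec:estimate} recalls the reduced-order estimate. In
Section~\ref{sec:covariance} we show that its error covariance satisfies a
linear inequality in which the gain can be chosen freely. In
Section~\ref{sec:error} we choose the gain of the converged full state
filter, and the theorem follows by iterating the inequality. The example in
Section~\ref{sec:example} shows that our constant cannot be reduced by a
fixed factor.

The only earlier proof known to us is the one in \cite{Aalto}. It derives an
exact Riccati equation for the reduced-order error and majorizes it by a
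second Riccati equation. The limit of the latter is estimated by the
perturbation theory of Sun \cite{Sun}, and the stability of the perturbed
filter then has to be checked. These last two steps produce a fourth order
remainder and a smallness condition. None of the four steps is needed here,
and no result of \cite{Aalto} is assumed. We do take two ideas from that
paper. One is to bound the effect of the projection by comparing the optimal
embedding of the subspace with the plain inclusion \cite[Lemma~3.2]{Aalto}.
The other is to write the discrepancy of the two estimates as a difference
of traces.

Bounding an optimal filter by one with a fixed gain is a classical device,
see Anderson and Moore \cite{AM}. Its control version underlies the
iteration of Hewer \cite{Hewer}, and Sinopoli \emph{et al.}\ use it in
\cite{Sinopoli} for filtering with lost measurements. Majda and Tong
\cite[Section~6.1.3]{MT} use comparison with a suboptimal estimator, under
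the name benchmark principle, in their study of other reduced filters in
finite dimensions. The convergence theory of \eqref{eq:RDE} in Hilbert space
was developed by Hager and Horowitz \cite{HH}, and we reprove the small part
of it that we use. Our contribution is the observation that the fixed gain
comparison can be applied directly to the reduced-order estimate, after
which no perturbation theory is required.

\subsubsection*{Notation}

Bounded linear operators from $\sX_1$ to $\sX_2$ form the space
$\sL(\sX_1,\sX_2)$. We write $\sigma(\cdot)$ for the spectrum, $B(0,\rho)$
for the disc of radius $\rho$ about the origin, and $\sS(\cdot)$ for the
generated sigma algebra. Self-adjoint operators are ordered by their
quadratic forms. The covariance operator of a square integrable random
variable $\xi$ is $\Cov{\xi}$, so that $\Cov{T\xi}=T\,\Cov{\xi}T^*$ for
bounded $T$, and $\tr(\Cov{\xi})=\mathbb{E}\big(\norm{\xi-\Ex{\xi}}^2\big)$.
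The \emph{state covariance} is $S_k:=\Cov{x_k}$.

\section{The reduced-order estimate} \label{sec:estimate}

Fix an orthogonal projection $\Pi_s\in\sL(\sX)$ of finite rank. Let $\Pi x$
be the coordinate vector of $\Pi_sx$ in an orthonormal basis of $\Pi_s\sX$,
so that $\Pi^*\Pi=\Pi_s$. The estimator of \cite[Eq.~(8)]{Aalto} is given by
$\tilde x_0=\Pi m$ and
\begin{equation} \label{eq:structure}
\tilde x_k=\Pi z_k, \qquad \text{where } z_k:=\Ex{x_k|\tilde x_{k-1},y_k},
\qquad k\ge1.
\end{equation}
By induction, $\tilde x_k$ is $\sS(y_1,\dots,y_k)$-measurable. The
corresponding estimate in $\sX$ and its \emph{error covariance} are
\[
\check x_k:=\Ex{x_k|\tilde x_k} \qquad \text{and} \qquad
P_k:=\Cov{x_k-\check x_k}.
\]
In particular, $P_0=S_0$. In \cite{Aalto} the mean is normalized to $m=0$,
and $\check x_k$ is written as $Q_k\tilde x_k$; this is the definition of
the operator $Q_k$ \cite[Eq.~(10)]{Aalto}. We need neither the normalization
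nor a formula for $Q_k$.

Our main tool is the Pythagorean identity. Let $\xi$ and $\eta$ be square
integrable $\sX$-valued random variables, with $\eta$ measurable with
respect to a sigma algebra $\sS$. Since $\xi-\Ex{\xi|\sS}$ is uncorrelated
with every square integrable $\sS$-measurable variable,
\begin{equation} \label{eq:pyth}
\Cov{\xi-\eta}=\Cov{\xi-\Ex{\xi|\sS}}+\Cov{\Ex{\xi|\sS}-\eta}.
\end{equation}
Dropping the second term, or taking $\eta=0$ and dropping the first, gives
\begin{equation} \label{eq:best}
\Cov{\xi-\Ex{\xi|\sS}}\le\Cov{\xi-\eta}
\qquad \text{and} \qquad
\Cov{\Ex{\xi|\sS}}\le\Cov{\xi}.
\end{equation}

\section{The error covariance inequality} \label{sec:covariance}

Passing from $\check x_{k-1}$ to $\check x_k$ involves two conditional
expectations, $z_k$ and $\check x_k$. We compare each with an explicit
competitor.

\begin{lemma} \label{lem:step}
Let $K\in\sL(\sY,\sX)$ be arbitrary, and set
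\begin{equation} \label{eq:PhiW}
\Phi:=A-KCA, \qquad W:=(I-KC)BUB^*(I-KC)^*+KRK^*.
\end{equation}
Then for all $k\ge1$,
\begin{equation} \label{eq:step}
P_k\le\Phi P_{k-1}\Phi^*+W+(I-\Pi_s)S_k(I-\Pi_s).
\end{equation}
\end{lemma}

\begin{proof}
The competitor for $\check x_k$ is $\Pi^*\tilde x_k=\Pi_sz_k$, which is
measurable with respect to both $\sS(\tilde x_k)$ and
$\sS(\tilde x_{k-1},y_k)$. Using \eqref{eq:best} with the former sigma
algebra and \eqref{eq:pyth} with the latter,
\[
P_k\le\Cov{x_k-\Pi_sz_k}=\Cov{x_k-z_k}+(I-\Pi_s)\Cov{z_k}(I-\Pi_s).
\]
Here $\Cov{z_k}\le S_k$ by \eqref{eq:best}.

The competitor for $z_k$ is $\Phi\check x_{k-1}+Ky_k$, which is
$\sS(\tilde x_{k-1},y_k)$-measurable. By \eqref{eq:system}, its error is
\begin{equation} \label{eq:competitor}
x_k-\Phi\check x_{k-1}-Ky_k=\Phi(x_{k-1}-\check x_{k-1})+(I-KC)Bu_k-Kw_k.
\end{equation}
The three terms on the right are independent, because the first depends only
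on $x_0$ and the noises before time $k$. Hence \eqref{eq:best} gives
$\Cov{x_k-z_k}\le\Phi P_{k-1}\Phi^*+W$.
\end{proof}

The gain that we shall insert in \eqref{eq:step} is that of the converged
full state filter. The following well-known lemma (cf.\ \cite{HH})
constructs it.

\begin{lemma} \label{lem:limit}
Assume that $S_k\le S$ for all $k$ and some self-adjoint $S\in\sL(\sX)$. Let
$P_k^0$ be the solution of \eqref{eq:RDE} with initial value $0$. Then
$P_k^0\le P_k^{(F)}$, and $P_k^0$ converges strongly to a bounded operator
$P^{(F)}\ge0$. With
\begin{equation} \label{eq:gain}
\tilde P^{(F)}:=AP^{(F)}A^*+BUB^*, \qquad
K^{(F)}:=\tilde P^{(F)}C^*\big(C\tilde P^{(F)}C^*+R\big)^{-1},
\end{equation}
and $K=K^{(F)}$ in \eqref{eq:PhiW}, the limit satisfies
\begin{equation} \label{eq:joseph}
P^{(F)}=\Phi P^{(F)}\Phi^*+W.
\end{equation}
\end{lemma}

\begin{proof}
The variables $x_j-A^jx_0$ and $y_j-CA^jx_0$ are the states and outputs of
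the system started from zero, and they are independent of $x_0$. Therefore
\[
P_k^0=\Cov{x_k-\Ex{x_k|x_0,y_1,\dots,y_k}}\le P_k^{(F)}\le S_k
\]
by \eqref{eq:best}. These inequalities hold for any initial covariance. For
the initial covariance $P_1^0$, the first one reads $P_k^0\le P_{k+1}^0$.
For the given $S_0$, they show that $P_k^0\le S$. A bounded increasing
sequence of self-adjoint operators converges strongly.

The matrices inverted in \eqref{eq:RDE} converge and are at least $R$, so we
may pass to the limit and obtain $P^{(F)}=(I-KC)\tilde P^{(F)}$. Equation
\eqref{eq:joseph} is the so-called Joseph form of this relation:
\begin{align*}
\Phi P^{(F)}\Phi^*+W&=(I-KC)\tilde P^{(F)}(I-KC)^*+KRK^* \\
&=(I-KC)\tilde P^{(F)}
+\big[K\big(C\tilde P^{(F)}C^*+R\big)-\tilde P^{(F)}C^*\big]K^*,
\end{align*}
and the square bracket vanishes by \eqref{eq:gain}.
\end{proof}

\section{Error analysis} \label{sec:error}

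From now on $K=K^{(F)}$, so that $\Phi=A-K^{(F)}CA$. Let $L$ be the smallest
constant such that
\begin{equation} \label{eq:L}
\sum_{j=0}^{\infty}\tr\big(\Phi^jX(\Phi^*)^j\big)\le L\,\tr(X)
\qquad \text{for all trace class } X\ge0.
\end{equation}
This is the constant $L$ of \cite{Aalto}, namely the trace bound for the
inverse of the map $Z\mapsto Z-\Phi Z\Phi^*$. Its elementary properties, and
Fatou's lemma for traces, are recorded in the appendix.

\begin{theorem} \label{thm:error}
Let the system \eqref{eq:system} satisfy the following conditions.
\begin{itemize}
\item[(i)] There is a Hilbert space $\sX_1$, contained in $\sX$ as a vector
subspace, such that $x_k\in\sX_1$ almost surely for all $k$, and
$\mu:=\sup_k\mathbb{E}\big(\norm{x_k}_{\sX_1}^2\big)<\infty$.
\item[(ii)] The covariances $S_k$ converge, at least in the weak operator
topology, to $S=\sum_{j\ge0}A^jBUB^*(A^*)^j\in\sL(\sX)$, and $S_k\le S$ for
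all $k$.
\item[(iii)] $\sigma(A-K^{(F)}CA)\subset B(0,\rho)$ for some $\rho<1$, with
$K^{(F)}$ from \eqref{eq:gain}.
\end{itemize}
Then, whenever $\varepsilon:=\norm{I-\Pi_s}_{\sL(\sX_1,\sX)}$ is finite,
\begin{equation} \label{eq:main}
\limsup_{k\to\infty}\Ex{\norm{\check x_k-\hat x_k}_{\sX}^2}
\le L\mu\varepsilon^2
\le\Big(1+L\big\|A-K^{(F)}CA\big\|_{\sL(\sX)}^2\Big)\mu\varepsilon^2.
\end{equation}
\end{theorem}

\noindent Under the same conditions, \cite[Theorem~4.1]{Aalto} bounds the
left side of \eqref{eq:main} by the rightmost expression plus
$\mathcal{O}(\varepsilon^4)$, for sufficiently small $\varepsilon$. It is
therefore contained in Theorem~\ref{thm:error}.

\begin{proof}
The estimate $\check x_k$ is $\sS(y_1,\dots,y_k)$-measurable and has the same
mean as $\hat x_k$. Taking traces in \eqref{eq:pyth} with $\xi=x_k$ and
$\eta=\check x_k$ thus gives
\begin{equation} \label{eq:traces}
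\Ex{\norm{\check x_k-\hat x_k}_{\sX}^2}=\tr(P_k)-\tr\big(P_k^{(F)}\big).
\end{equation}

Put $M:=(I-\Pi_s)S(I-\Pi_s)$. Subtracting \eqref{eq:joseph} from
\eqref{eq:step} and using $S_k\le S$, we get
\[
P_k-P^{(F)}\le\Phi\big(P_{k-1}-P^{(F)}\big)\Phi^*+M.
\]
Since $P_0-P^{(F)}\le S_0$, iteration yields
\begin{equation} \label{eq:iterated}
P_k\le P^{(F)}+\Phi^kS_0(\Phi^*)^k+\sum_{j=0}^{k-1}\Phi^jM(\Phi^*)^j.
\end{equation}

Consider the traces of the three terms on the right. The first is at most
$L\,\tr(W)$ by \eqref{eq:joseph} and Lemma~\ref{lem:L}, and this is finite
because $W$ has finite rank. The second is at most $\|\Phi^k\|^2\tr(S_0)$,
which tends to zero. The third is at most $L\,\tr(M)$, where by (ii),
Lemma~\ref{lem:fatou}, and (i),
\[
\tr(M)\le\liminf_{k\to\infty}\tr\big(\Cov{(I-\Pi_s)x_k}\big)
\le\sup_k\Ex{\norm{(I-\Pi_s)x_k}_{\sX}^2}\le\mu\varepsilon^2.
\]
Hence $\limsup_k\tr(P_k)\le\tr\big(P^{(F)}\big)+L\mu\varepsilon^2$. On the
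other hand, Lemmas~\ref{lem:limit} and~\ref{lem:fatou} give
\[
\liminf_{k\to\infty}\tr\big(P_k^{(F)}\big)
\ge\liminf_{k\to\infty}\tr\big(P_k^0\big)\ge\tr\big(P^{(F)}\big).
\]
Inserting these two bounds in \eqref{eq:traces} proves the first inequality
of \eqref{eq:main}. The second is part of Lemma~\ref{lem:L}.
\end{proof}

\begin{remark}
As in \cite[Lemma~3.4]{Aalto}, the gain $K^{(F)}$ was defined through the
solution of \eqref{eq:RDE} that starts from zero. Under (iii), starting from
$S_0$ gives the same gain. Indeed, \eqref{eq:competitor} with $\hat x_{k-1}$
in place of $\check x_{k-1}$ shows that
$P_k^{(F)}\le\Phi P_{k-1}^{(F)}\Phi^*+W$. Therefore
$P_k^0\le P_k^{(F)}\le P^{(F)}+\Phi^kS_0(\Phi^*)^k$, and
$P_k^{(F)}\to P^{(F)}$ strongly.
\end{remark}

\section{Example} \label{sec:example}

We test the bound on a delay line. Let $\sX=\mathbb{R}^d$, $d\ge2$, have the
standard basis $e_1,\dots,e_d$, and let $Ae_j=e_{j+1}$ for $j<d$ and
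$Ae_d=0$. Take $B=e_1$, $C=e_1^*$, $U=1$, $R=r>0$, and $x_0=0$. Then
$y_k=u_k+w_k$, and for $k\ge d$,
\[
x_k=(u_k,\dots,u_{k-d+1}), \qquad
\hat x_k=\frac1{1+r}(y_k,\dots,y_{k-d+1}).
\]
Condition (ii) holds with $S=I$. Since $CA=0$, we have $\Phi=A$, which is
nilpotent, and so (iii) holds. Moreover,
$\sum_j(A^*)^jA^j=\textup{diag}(d,d-1,\dots,1)$, whence $L=d$.

Let $\Pi_s$ be the projection onto the orthogonal complement of $e_1$. For
$\varepsilon>0$, let $\sX_1$ be $\mathbb{R}^d$ with
$\norm{h}_{\sX_1}^2=\varepsilon^{-2}h_1^2+h_2^2+\dots+h_d^2$. Then
$\norm{I-\Pi_s}_{\sL(\sX_1,\sX)}=\varepsilon$, and (i) holds with
$\mu=\varepsilon^{-2}+d-1$.

If $\tilde x_{k-1}=0$, then $z_k=\Ex{x_k|y_k}$ is a multiple of $e_1$, and so
$\tilde x_k=0$. Thus $\check x_k=0$ for all $k$, and for $k\ge d$,
\[
\Ex{\norm{\check x_k-\hat x_k}_{\sX}^2}=\frac d{1+r},
\qquad \text{while} \qquad
L\mu\varepsilon^2=d\big(1+(d-1)\varepsilon^2\big).
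\]
The ratio of these quantities tends to one as $r,\varepsilon\to0$. The first
inequality of \eqref{eq:main} therefore becomes false if $L$ is replaced by
$cL$ with a universal constant $c<1$. The system and the norm of $\sX_1$
vary in this example, so it says nothing about the convergence rate for a
fixed system under mesh refinement.

\section{Conclusions and remarks}

Under conditions (i)--(iii), the a priori bound of \cite{Aalto} follows from
the linear inequality \eqref{eq:step}. Each projection adds at most $M$ to
the error covariance, and the later steps damp this addition at least as
well as the fixed gain $K^{(F)}$ would. The gains actually used by the
reduced-order filter never enter the argument, which is why they need not be
close to $K^{(F)}$ or even converge.

We have not treated the a posteriori estimate \cite[Theorem~4.2]{Aalto},
which assumes that the reduced-order gains converge and has constants that
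depend on their limit. Nor does our argument explain the much faster
convergence observed numerically for the damped wave equation in
\cite[Section~5]{Aalto}.

\appendix
\section{Auxiliary results}

\begin{lemma} \label{lem:L}
Let $\Phi\in\sL(\sX)$ satisfy $\sigma(\Phi)\subset B(0,\rho)$ with $\rho<1$.
Then $\|\Phi^k\|\to0$, and for $X\in\sL(\sX)$ the only bounded solution of
$Z=\Phi Z\Phi^*+X$ is $Z=\sum_{j\ge0}\Phi^jX(\Phi^*)^j$. The constant $L$ in
\eqref{eq:L} is finite, and $L\le1+L\norm{\Phi}^2$.
\end{lemma}

\begin{proof}
By the spectral radius formula, $\sum_j\|\Phi^j\|^2<\infty$. Hence the series
converges in norm and solves the equation. Any bounded solution satisfies
$Z=\Phi^kZ(\Phi^*)^k+\sum_{j<k}\Phi^jX(\Phi^*)^j$ for all $k$, which gives
uniqueness. For $X\ge0$ we have $\tr(TXT^*)\le\norm{T}^2\tr(X)$, and so
$L\le\sum_j\|\Phi^j\|^2$. Finally, separate the term $j=0$ in \eqref{eq:L}
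and apply \eqref{eq:L} to $\Phi X\Phi^*$. This bounds the sum by
$\tr(X)+L\,\tr(\Phi X\Phi^*)\le\big(1+L\norm{\Phi}^2\big)\tr(X)$.
\end{proof}

\begin{lemma} \label{lem:fatou}
If $T_k\ge0$ and $T_k\to T$ in the weak operator topology, then
$\tr(T)\le\liminf_k\tr(T_k)$.
\end{lemma}

\begin{proof}
Apply Fatou's lemma to the series $\sum_i\langle T_ke_i,e_i\rangle$, where
$\{e_i\}$ is an orthonormal basis of $\sX$.
\end{proof}

\end{document}
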